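# Social Learning Under Communication Trends Can Reject the Truth When the Network Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning with trending topics, agents exchange their beliefs on one common, randomly drawn hypothesis per round and fill in the other entries from their own beliefs. Kayaalp, Bordignon and Sayed showed that on a fixed strongly connected network this rule never discards the truth, and that the learning rate does not depend on the topic probabilities as long as they are positive. We show that both conclusions fail when the network alternates between two combination matrices. Take any positive topic law under which the truth is more popular than one wrong hypothesis and less popular than another. We construct two positive matrices, a periodic schedule and weak binary signals for which all agents, starting from uniform priors, reject the truth exponentially fast with probability arbitrarily close to one. The same agents would learn in isolation, under either matrix alone, or with full sharing. For three hypotheses with distinct positive topic probabilities the condition is exact: only the middle one can be rejected in this way when it is true. Finally, for any number of identifiable hypotheses, equal topic probabilities guarantee learning on time-varying strongly connected networks with self-loops and weights bounded below.

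**Index Terms:** social learning, partial information sharing, trending topics, time-varying networks, counterexample.

## I. Introduction

In non-Bayesian social learning, each agent updates its belief with a private observation and then averages the result with the beliefs of its neighbors [2], [3]. Kayaalp, Bordignon and Sayed [1] reduced each message to a single number, the belief on a *trending* hypothesis drawn from a law $\pi$. The receiver *bootstraps*: it substitutes its own beliefs for the entries it did not receive. On a fixed network they obtained two strong guarantees. The truth is never discarded, whatever $\pi$ is. Moreover, if every wrong hypothesis has a positive chance of trending, the learning rate equals that of full sharing.

These results suggest that trending messages can stand in for full beliefs, and that the relative popularity of the topics is irrelevant. We test this against a basic property of full sharing, which is that it tolerates combination weights that change over time [4]. We keep the rest of the model in [1]. Agents are honest, their models are correct, and they all discuss the same topic, drawn independently of everything else.

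**Contributions.**

- For every positive $\pi$ under which the truth has intermediate popularity, we construct a periodic network with two matrices, and likelihoods, for which all agents reject the truth exponentially fast with high probability (Theorem 1). Such laws exist arbitrarily close to the uniform law.
- We give conditions on $\pi$ that exclude exponential rejection on every sequence of networks (Theorem 2). For three hypotheses with distinct positive topic probabilities, the two theorems yield an exact criterion (Corollary 1).
- Under standard connectivity and identifiability assumptions, equal topic probabilities give truth learning on time-varying networks, with an explicit exponent (Theorem 3). This leads to a repair that uses fewer messages (Corollary 2).

## II. Related Work

**Partial information sharing:** The closest work is [1], which treats a fixed matrix. The works [7], [8] share one fixed hypothesis over a fixed network. In [7], filling the missing entries uniformly can cause mislearning, and bootstrapping removes that failure. The work [9] studies random topics with a minimum rule, again on a fixed graph. We are not aware of an earlier analysis of the rule in [1] on time-varying networks.

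**Time-varying networks:** Nedić, Olshevsky and Uribe [4] proved that geometric averaging of full beliefs learns over uniformly connected sequences of directed graphs. Later results allow random graphs with weaker connectivity [5] and heterogeneous, time-varying aggregation rules [6]. All of these exchange whole belief vectors. Theorem 1 shows that their robustness does not pass to bootstrapped messages, even when the graph stays complete and only its weights change.

**Switching paradoxes and tools:** It is known that alternating between two dynamics can reverse an outcome common to both. Examples include Parrondo's games [10] and competition models in ecology [11]. Our construction separates hypotheses by their speed of travel along a path. This idea, and the weights in the potential of Appendix B, were suggested by an analogy with multicomponent chromatography [12]. We also use absolute probability sequences [13], as in [4], and the log-ratio recursion of [1].

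**Notation.** For a vector $f$, we write $\|f\|=\max f-\min f$. This is a norm on vectors modulo constants. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_\theta$, and $\mathbb I$ is the indicator function. We abbreviate $\pi_\circ=\pi_{\theta^\circ}$ and $\pi_{\min}=\min_\theta\pi_\theta$.

## III. Preliminaries

### A. Problem Setting

There are $K\ge2$ agents and a set $\Theta$ of $H\ge 2$ hypotheses containing the truth $\theta^\circ$. At time $i\ge1$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. The vectors of observations are i.i.d. over time, and
$$d_k(\theta)\triangleq D_{\rm KL}\big(L_k(\cdot|\theta^\circ)\,\|\,L_k(\cdot|\theta)\big)<\infty .$$
The network is a deterministic sequence of left-stochastic matrices $A_i=[a_{\ell k,i}]$. The entry $a_{\ell k,i}$ is the weight that $k$ gives to $\ell$ at time $i$. The belief of agent $k$ is a probability vector $\mu_{k,i}$ on $\Theta$.

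**Assumption 1 (Initial beliefs).** The priors $\mu_{k,0}$ are deterministic and have positive entries.

**Assumption 2 (Global identifiability).** For every $\theta\ne\theta^\circ$, some agent has $d_k(\theta)>0$.

**Assumption 3 (Connectivity).** Every $A_i$ has a strongly connected graph and a positive diagonal. All nonzero entries are at least a fixed $\eta>0$.

Under Assumption 1, all beliefs are almost surely positive at every finite time.

**Definition 1 (Learning and rejection).** *Truth learning* means that $\mu_{k,i}(\theta^\circ)\to1$ almost surely for all $k$. *Exponential rejection* is the event
$$\limsup_{i\to\infty}\frac1i\log\max_k\mu_{k,i}(\theta^\circ)<0 .$$

### B. Full Information Sharing

Each agent forms an intermediate belief and a geometric average:
$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\qquad g_{k,i}(\theta)\triangleq\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k,i}} .\tag{1}$$
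Here $\propto$ denotes normalization over $\Theta$. Full sharing sets $\mu_{k,i}\propto g_{k,i}$. The intermediate beliefs then follow the recursion studied in [4].

**Proposition 1 (Full sharing [4, Theorem 1]).** *Let Assumptions 1–3 hold. Suppose that the observations take finitely many values and are independent across agents, and that all likelihoods are positive. Then full sharing achieves truth learning.*

## IV. Trending Topics over Switching Networks

The topics $\tau_i\sim\pi$ are i.i.d. and independent of the observations. In the algorithm of [1], agent $k$ completes each received number $\psi_{\ell,i}(\tau_i)$ with its own remaining entries. It normalizes the completed vectors and averages them geometrically. The first normalization cancels in the second, so the rule is
$$\mu_{k,i}(\theta)\propto\begin{cases}g_{k,i}(\theta),&\theta=\tau_i,\\ \psi_{k,i}(\theta),&\theta\ne\tau_i.\end{cases}\tag{2}$$
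The normalizing constant in (2) is $1-\psi_{k,i}(\tau_i)+g_{k,i}(\tau_i)\le2$.

**Proposition 2 (Fixed network [1, Theorems 1 and 2]).** *Let $A_i=A$ be strongly connected with at least one self-loop, and let $v$ be its Perron vector. Under Assumption 1, almost surely $\liminf_i\mu_{k,i}(\theta^\circ)>0$ for every $k$. For each wrong $\theta$ with $\pi_\theta>0$, almost surely*
$$\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta^\circ)}\to-\sum_\ell v_\ell\, d_\ell(\theta).$$

A hypothesis that trends with probability $s$ is averaged, in the mean, by the matrices $\bar A_i=(1-s)I+sA_i$. An *absolute probability sequence at frequency $s$* is a sequence of probability vectors satisfying
$$w_{i-1}=\bar A_i\,w_i,\qquad i\ge1 .\tag{3}$$
Such a sequence always exists: solve (3) backward from time $n$ and take a diagonal subsequence as $n\to\infty$.

On a fixed network, $w_i=v$ works for every $s$. On a switching network, $w_i$ can depend on $s$. The influence of an agent then depends on the popularity of the hypothesis, and our construction exploits this.

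## V. Main Results

### A. Rejection of the Truth

**Theorem 1 (Intermediate popularity).** *Let $\pi$ have positive entries, and suppose that $\pi_{\theta_-}<\pi_\circ<\pi_{\theta_+}$ for two hypotheses $\theta_-,\theta_+$. Set*
$$\gamma=(\pi_\circ-\pi_{\theta_-})(\pi_{\theta_+}-\pi_\circ),\qquad K=\lceil8/\gamma\rceil+2 .$$
*There are two left-stochastic $K\times K$ matrices with positive entries, a sequence $(A_i)$ of some period $P$ that uses only these two matrices, and a constant $C$ with the following property.*

*For every sufficiently small $h>0$, there are positive binary likelihoods with $d_k(\theta)>0$ for all $k$ and all $\theta\neq\theta^\circ$, for which algorithm (1)–(2), with uniform priors and observations independent across agents, satisfies*
$$\mathbb P\Big(\limsup_{i\to\infty}\frac1i\log\max_k\mu_{k,i}(\theta^\circ)\le-\frac hP\Big)\ge1-Ch .$$

*Proof.* See Appendix A. ∎

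In this example each agent would learn from its own data, by the law of large numbers. Either matrix alone gives truth learning by Proposition 2. Full sharing on the same schedule gives truth learning by Proposition 1. Two is also the smallest possible number of matrices, again by Proposition 2.

Informally, the example works as follows. A long phase on a star lets each agent build up a small deviation from a leader. A short phase on a directed path then carries these deviations to the leader. A hypothesis advances along the path only when it trends, so the leader hears about $\theta$ mainly from agents near position $\pi_\theta K$. We give those agents almost no evidence against $\theta$.

Once normalization is taken into account, the expected change in the leader's log-beliefs over a period is, to leading order, a *convex* function of popularity. The truth therefore loses ground to a weighted average of a less popular and a more popular rival.

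### B. Impossibility of Exponential Rejection

**Theorem 2 (Extreme popularity).** *Let Assumption 1 hold, and let $\pi_\theta>0$ for all $\theta\ne\theta^\circ$. Suppose that one of the following holds:*

- *(a) $H=3$, and $\pi_\circ$ is strictly smaller than both other entries of $\pi$, or strictly larger than both;*
- *(b) $\pi_\circ=0$;*
- *(c) $\pi_\circ>1/2$.*

*Then, for every sequence $(A_i)$,*
$$\sum_{i\ge1}\max_k\mu_{k,i}(\theta^\circ)=\infty\quad\text{almost surely.}$$
*In particular, exponential rejection has probability zero.*

*Proof.* See Appendix B. ∎

Theorem 2 needs neither connectivity nor identifiability, and it does not assert truth learning. Together with Theorem 1 it gives the following criterion.

**Corollary 1 (Three hypotheses).** *Let $H=3$, and let $\pi$ have distinct positive entries. There is an instance satisfying Assumptions 1–3 in which exponential rejection has positive probability if, and only if, $\pi_\circ$ is the middle entry.* ∎

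Thus the effect of discussing the truth is not monotone. List the truth first and keep its two rivals in the ratio $1:3$. Exponential rejection is impossible for $\pi\propto(\frac12,1,3)$, possible for $\pi\propto(2,1,3)$, and impossible again for $\pi\propto(4,1,3)$.

### C. Truth Learning with Equal Topic Probabilities

We now also allow silent rounds, in which $\mu_{k,i}=\psi_{k,i}$ for all $k$.

**Theorem 3 (Equal popularity).** *Suppose that every hypothesis trends with the same probability $s\in(0,1/H]$ and that a round is silent with probability $1-Hs$. Under Assumptions 1 and 3, for all $k$ and $i$,*
$$\mathbb E\big[1/\mu_{k,i}(\theta^\circ)\big]\le\max_\ell\, 1/\mu_{\ell,0}(\theta^\circ).\tag{4}$$
*Moreover, let $(w_i)$ satisfy (3). Then all its entries are at least $(s\eta)^{K-1}$, and for every $\theta\neq\theta^\circ$, almost surely*
$$\frac1i\Big(\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta^\circ)}+\sum_{j=0}^{i-1}\sum_\ell w_{\ell,j}\,d_\ell(\theta)\Big)\to0 .\tag{5}$$
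*Hence truth learning occurs if Assumption 2 also holds.*

*Proof.* See Appendix C. ∎

**Corollary 2 (Thinning).** *Let $\pi$ be positive and known, and let Assumptions 1–3 hold. Suppose that the agents use a common coin to carry out the exchange on $\tau_i$ with probability $\pi_{\min}/\pi_{\tau_i}$, and stay silent otherwise. Then truth learning occurs.* ∎

For $H\ge3$, equality of the topic probabilities cannot be relaxed to approximate equality uniformly over networks. Every neighborhood of the uniform law contains laws to which Theorem 1 applies.

## VI. Conclusion

The guarantees of [1] do not extend from one combination matrix to two. On a switching network, the rank of the truth among the topics matters, and intermediate popularity can lead to exponential rejection. Equalizing the topic frequencies restores learning.

Three questions remain open. We have not classified all laws in which the truth has extreme popularity, when there are ties or when $H\ge4$. We have not shown that the laws in Theorem 2 give truth learning. Finally, our example uses specially designed binary signals, and we do not know whether Gaussian signals suffice.

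## Appendix A. Proof of Theorem 1

### A. Construction

Let $N=K-1$, so that $1/(N-1)\le\gamma/8$, and label the agents $0,\dots,N$. We will choose parameters $\varepsilon\in(0,1)$, $T\in H\mathbb N$, $\zeta\in(0,1)$ and $h>0$, in this order. Constants $C_0$ depend only on $\pi$ and $N$. Constants $C_T$ may also depend on $\varepsilon$ and $T$, but not on $\zeta$ or $h$.

Define two *ideal* matrices by their nonzero entries.

- **Star:** $a_{00}=1$, and $a_{0k}=\varepsilon$, $a_{kk}=1-\varepsilon$ for $k\ge1$.
- **Path:** $a_{k+1,k}=1$ for $k<N$, and $a_{NN}=1$.

The actual matrices are $(1-\zeta)A+\zeta\mathbf 1\mathbf 1^\top/K$, where $A$ is ideal. A period consists of $T$ star rounds followed by $N$ path rounds, so $P=T+N$.

Set $c_k(\theta^\circ)=0$ and
$$c_k(\theta)=\frac kN\Big(\frac{k-1}{N-1}-\pi_\theta\Big)^2\in[0,1],\qquad\theta\ne\theta^\circ .$$
The observations take values in $\{0,1\}$, with
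$$L_k(0|\theta)=\exp\big(-h^5-h\,c_k(\theta)-h\zeta\,\mathbb I\{\theta\ne\theta^\circ\}\big).$$
All likelihoods are positive, and $d_k(\theta)>0$ for $\theta\ne\theta^\circ$.

Define
$$x_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta^\circ)},\qquad X_i=\max_k\|x_{k,i}\| .$$
If $\xi_{k,i}=0$, then $\|x_{k,i}+hc_k\|=\zeta h$ and $\|x_{k,i}\|\le2h$. The outcome $\xi_{k,i}=1$ has probability at most $h^5$, and then $0\le x_{k,i}(\theta)\le\log(2/h^5)$. Hence, for small $h$,
$$(\mathbb EX_i^4)^{1/4}\le3h,\qquad\|\mathbb Ex_{k,i}+hc_k\|\le2\zeta h .\tag{6}$$

Choose $\alpha\in(0,1)$ with $\alpha\pi_{\theta_-}+(1-\alpha)\pi_{\theta_+}=\pi_\circ$, and define the linear functional
$$V(f)=\alpha f(\theta_-)+(1-\alpha)f(\theta_+)-f(\theta^\circ).$$
With $\pi^2$ denoting the entrywise square,
$$V(\mathbf 1)=V(\pi)=0,\qquad V(\pi^2)=\gamma,\qquad|V(f)|\le\|f\| .\tag{7}$$
Every positive belief satisfies $\log\mu(\theta^\circ)\le-V(\log\mu)$. We will show that $V(\log\mu_{k,i})$ grows linearly in time.

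### B. Linearization over One Period

Fix a period and condition on the past. In Subsections B–D, expectations are conditional, and $|Y|_4=(\mathbb EY^4)^{1/4}$.

Let $p$ be the belief of agent 0 at the start of the period. Represent the belief of agent $k$ as proportional to $p(\theta)e^{\delta_k(\theta)}$, where $\delta_k$ is defined modulo constants. Initially $\delta_0=0$. Let $D$ and $D'$ be the values of $\max_k\|\delta_k-\delta_0\|$ at the start and at the end of the period.

Write $\Lambda(f)=\log\sum_\theta p(\theta)e^{f(\theta)}$ and $\hat f=f-\Lambda(f)\mathbf 1$. Adaptation adds $x_{k,i}$ to $\delta_k$. Combination on topic $\tau$ is
$$\delta_k\leftarrow\delta_k+e_\tau\sum_\ell a_{\ell k}\big(\hat\delta_\ell(\tau)-\hat\delta_k(\tau)\big).\tag{8}$$
We use two inequalities:
$$|\hat f(\tau)-\hat f'(\tau)|\le\|f-f'\|,\qquad0\le\Lambda(f)-p^\top f\le\|f\|^2/8 .$$
The first holds because $\Lambda(f)-\Lambda(f')$ lies between the smallest and largest entries of $f-f'$. The second is Hoeffding's lemma.

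We compare three processes with the same initial state, data and topics:

- the actual process $\delta$;
- the process $\delta^{\rm id}$, which uses the ideal matrices;
- the process $\delta^{\rm lin}$, which uses the ideal matrices and replaces $\Lambda(f)$ by $p^\top f$.

Measure configurations by $\|\delta\|_*=\max_k\|\delta_k\|$. In all three processes the combination map is 3-Lipschitz, and it fixes every configuration in which all $\delta_k$ agree. At a given input, passing to the ideal matrix changes the output by at most $2\zeta\|\delta\|_*$. Linearizing changes it by at most $\|\delta\|_*^2/8$.

Let $Z=D+\sum_iX_i$, where the sum runs over the period. Induction on the rounds gives, throughout the period,
$$\|\delta\|_*\le3^PZ,\qquad\|\delta-\delta^{\rm id}\|_*\le C_T\zeta Z,\qquad\|\delta^{\rm id}-\delta^{\rm lin}\|_*\le C_TZ^2 .\tag{9}$$
By (6), $|Z|_4\le D+3Ph$. These bounds hold for all $p$ and all $D$.

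### C. Control of the Disagreement

**Lemma 1.** *There is $\rho\in[1-\varepsilon\pi_{\min},1)$, depending only on $\pi$ and $\varepsilon$, such that*
$$|D'|_4\le C_0(\rho^TD+Th)+C_T\zeta(D+h).$$

*Proof.* First run the ideal star without data. Agent 0 keeps a constant belief $q$. For $k\ge1$, put $f=\delta_k-\delta_0$ and $m=\log\sum_\theta q(\theta)e^{f(\theta)}$. Step (8) becomes
$$f(\tau)\leftarrow(1-\varepsilon)f(\tau)+\varepsilon m .$$
Since $m\in[\min f,\max f]$, this interval never expands. Shift $f$ so that the interval is initially $[0,\Delta]$.

If $m\ge\Delta/2$, suppose that the next topics visit, once each, the coordinates with $f(\theta)<\Delta/2$. Each visit raises a coordinate, so $m$ stays at least $\Delta/2$. Afterward every coordinate is at least $\varepsilon\Delta/2$. If $m<\Delta/2$, visit instead the coordinates above $\Delta/2$. Afterward every coordinate is at most $\Delta-\varepsilon\Delta/2$.

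Thus a block of $H$ rounds multiplies $\|f\|$ by at most $1-\varepsilon/2$ with probability at least $\pi_{\min}^H$, and never increases it. The block therefore contracts the $L^4$ norm of $\|f\|$ by a factor $\rho^H$, for some $\rho<1$. We may increase $\rho$ so that $\rho\ge1-\varepsilon\pi_{\min}$.

Restoring the data within a block changes $f$ by at most $2\cdot3^H\sum X_i$, summed over that block. Minkowski's inequality, applied over $T/H$ blocks and then over $k$, bounds the $L^4$ norm of the disagreement after the star phase by $C_0(\rho^TD+Th)$.

For the path phase, compare with the configuration in which all agents equal agent 0 and receive no data. By the Lipschitz bound, the final disagreement is at most $2\cdot3^N$ times the sum of the initial disagreement and the $X_i$ of that phase. Finally, (9) accounts for $\zeta$. ∎

### D. Expected Gain over One Period

**Lemma 2.** *If $V(\log p)\ge-1$, then at the end of the period*
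$$\mathbb EV(\delta_0)\ge\Big(\frac{\gamma}{8\varepsilon}-C_0\Big)h-\Big(\frac{C_0\rho^T}{\varepsilon}+C_T\zeta\Big)(D+h)-C_T(D+h)^2 .$$

*Proof.* By (6), (7) and (9), we may use the linearized process and replace the mean inputs by $-hc_k$. This costs at most $C_T\zeta(D+h)+C_T(D+h)^2$.

Each topic is independent of the vector on which it acts. Hence the means $\bar\delta_k$ are combined according to
$$\bar\delta_k\leftarrow\bar\delta_k+S\sum_\ell a_{\ell k}(\bar\delta_\ell-\bar\delta_k),\qquad S\triangleq\operatorname{diag}(\pi)-\pi p^\top .$$
Since $S\mathbf 1=0$, the matrix $S$ acts on vectors modulo constants, and we work in that space.

For $0<t\le1$, the matrix $I-tS$ is row-stochastic, and each of its rows dominates $t\pi_{\min}p^\top$. Therefore
$$\|(I-tS)f\|\le(1-t\pi_{\min})\|f\| .$$
In particular, $S$ is invertible modulo constants, and its inverse has norm at most $1/\pi_{\min}$. Also $\|Sf\|\le\|f\|$. Indeed, the range of $f-(p^\top f)\mathbf 1$ contains zero, and $Sf$ is obtained by shrinking each entry of that vector toward zero.

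*Star phase.* Since $c_0=0$, the vector $\bar\delta_0$ remains zero. Put $W=I-\varepsilon S$. After $T$ rounds, agent $k$ has mean
$$W^T\delta_k-h\sum_{n=1}^TW^nc_k,\qquad\text{where}\quad\sum_{n=1}^TW^n=(I-W^{T+1})(\varepsilon S)^{-1}-I,$$
and $\delta_k$ is its initial value. Consequently, at the end of this phase,
$$\Big\|\bar\delta_k+\frac h\varepsilon S^{-1}c_k\Big\|\le h+\rho^T\Big(D+\frac h{\varepsilon\pi_{\min}}\Big).\tag{10}$$

*Path phase.* Now $\bar\delta_k\leftarrow(I-S)\bar\delta_k+S\bar\delta_{k+1}$ for $k<N$. The errors in (10) and the $N$ new inputs are amplified by at most $2^N$. Up to an error of norm $C_0h+C_0\rho^T(D+h)/\varepsilon$, the final mean of agent 0 is therefore
$$y=-\frac h\varepsilon\sum_{k=0}^N\binom NkS^k(I-S)^{N-k}S^{-1}c_k .$$

The relation $\binom Nk\frac kN=\binom{N-1}{k-1}$ and the formula for the binomial variance give, for $\theta\ne\theta^\circ$, the polynomial identity
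$$\sum_{k=0}^N\binom Nks^k(1-s)^{N-k}c_k(\theta)=s\Big[(s-\pi_\theta)^2+\frac{s(1-s)}{N-1}\Big].$$
Substitute $S$ for $s$, and note that $\sum_{\theta\ne\theta^\circ}e_\theta=-e_{\theta^\circ}$ modulo constants. This yields
$$y=\frac h\varepsilon\Big[-\sum_{\theta\ne\theta^\circ}(S-\pi_\theta I)^2e_\theta+\frac{S(I-S)e_{\theta^\circ}}{N-1}\Big].$$

From the definition of $S$, we have $(S-\pi_\theta I)e_\theta=-p(\theta)\pi$. Hence
$$-(S-\pi_\theta I)^2e_\theta=p(\theta)\big[\pi^2-(p^\top\pi+\pi_\theta)\pi\big].$$
By (7), $V$ maps this vector to $\gamma\,p(\theta)$. Since $\|S(I-S)e_{\theta^\circ}\|\le1$,
$$V(y)\ge\frac h\varepsilon\Big[\gamma\big(1-p(\theta^\circ)\big)-\frac1{N-1}\Big].$$

Finally, $V(\log p)\ge-1$ implies
$$p(\theta^\circ)\le e\max\{p(\theta_-),p(\theta_+)\}\le e\,(1-p(\theta^\circ)).$$
Thus $1-p(\theta^\circ)\ge1/4$, and $V(y)\ge\gamma h/(8\varepsilon)$. ∎

### E. Completion of the Proof

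Fix values of $C_0$ and $C_T$ that are valid in both lemmas, and choose the parameters as follows.

1. Choose $\varepsilon$ with $\gamma/(8\varepsilon)-C_0\ge5$.
2. With $B=C_0T+1$, choose $T$ so large that $C_0\rho^T/\varepsilon\le1/(4B)$.
3. Choose $\zeta$ with $C_T\zeta\le1/(4B)$.

The matrices and the schedule are now fixed. Below, $h$ is sufficiently small and constants $C$ do not depend on it.

Let $\mathcal H_n$ be the history up to time $nP$. Let $V_n=V(\log\mu_{0,nP})$, and let $D_n$ be the disagreement at that time. Uniform priors give $V_0=D_0=0$. Lemma 1 gives
$$\mathbb E[D_{n+1}^4|\mathcal H_n]^{1/4}\le D_n/2+Bh .\tag{11}$$
On $\{V_n\ge-1\}$, Lemma 2 gives
$$\mathbb E[V_{n+1}-V_n|\mathcal H_n]\ge4h-\frac{D_n}{2B}-2C_TD_n^2 .$$

Define $U_n=V_n-D_n/B-4C_TD_n^2$. By (11),
$$\mathbb E[D_{n+1}|\mathcal H_n]\le D_n/2+Bh,\qquad\mathbb E[D_{n+1}^2|\mathcal H_n]\le D_n^2/2+2B^2h^2 .$$
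Hence, on $\{V_n\ge-1\}$,
$$\mathbb E[U_{n+1}-U_n|\mathcal H_n]\ge3h-8C_TB^2h^2\ge2h .\tag{12}$$

Iterating (11) gives $\mathbb ED_n^4\le(2Bh)^4$. Let $Z_n$ be the variable $Z$ of the period that starts at time $nP$. Then $\mathbb EZ_n^4\le Ch^4$, and (9) gives $\mathbb E(U_{n+1}-U_n)^2\le Ch^2$.

Let $M_n$ be the martingale part of $U_n$, with $M_0=0$. The Hájek–Rényi–Chow inequality [15] states that, for positive nondecreasing $r_n$,
$$\mathbb P(|M_n|\ge r_n\text{ for some }n\ge1)\le\sum_{n\ge1}\frac{\mathbb E(M_n-M_{n-1})^2}{r_n^2}.$$
With $r_n=1+nh$, the right side is at most $Ch$.

Outside this event, suppose that $V_j\ge-1$ for all $j<n$. Then (12) gives
$$V_n\ge U_n\ge2nh+M_n>nh-1 .$$
By induction, this bound holds for every $n$.

For $nP\le i<(n+1)P$ and every agent $k$, (7) and (9) now give
$$\log\mu_{k,i}(\theta^\circ)\le-V(\log\mu_{k,i})\le1-nh+3^PZ_n .$$
The fourth moments of $Z_n$ are bounded, so $Z_n/n\to0$ almost surely. Dividing by $i$ proves the theorem. ∎

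## Appendix B. Proof of Theorem 2

In all three cases, the numbers $\pi_\theta-\pi_\circ$ for $\theta\ne\theta^\circ$ are nonzero and have a common sign. Set $b_\theta=1/|\pi_\theta-\pi_\circ|$ for $\theta\neq\theta^\circ$, and set $b_{\theta^\circ}=1$ and $b=\max_\theta b_\theta$. For a positive vector $f$, define
$$F(f)=\sum_\theta b_\theta f(\theta),\qquad\varphi(f)=\log\frac{F(f)}{f(\theta^\circ)} .$$
The function $\varphi$ is nonnegative, invariant under scaling, and convex in $\log f$. On probability vectors, $1\le F\le b$. In this appendix, constants $C$ depend only on $\pi$.

**Lemma 3.** *Let $f,q$ be positive probability vectors, and let $u=|q(\theta^\circ)-f(\theta^\circ)|$. Let $f^\tau$ be $f$ with its entry $\tau$ replaced by $q(\tau)$. Then*
$$\sum_\tau\pi_\tau\varphi(f^\tau)\le(1-\pi_\circ)\varphi(f)+\pi_\circ\varphi(q)+Cu .$$

*Proof.* Put $t_\theta=b_\theta(q(\theta)-f(\theta))/F(f)>-1$ and $t=\sum_\theta t_\theta$. Then $1+t=F(q)/F(f)\ge1/b$. For $\tau\ne\theta^\circ$ we have $\varphi(f^\tau)=\varphi(f)+\log(1+t_\tau)$, while
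$$\varphi(f^{\theta^\circ})=\varphi(q)+\log(1+t_{\theta^\circ})-\log(1+t).$$
Write $\sum'$ for a sum over the wrong hypotheses. Since $|t_{\theta^\circ}|\le u$ and $1+t\ge1/b$, it suffices to prove
$$\sum\nolimits'\pi_\theta\log(1+t_\theta)\le\pi_\circ\log(1+t+Cu)+u .\tag{13}$$

The choice of the $b_\theta$ and the common sign give
$$\Big|\sum\nolimits'(\pi_\theta-\pi_\circ)t_\theta\Big|=\frac u{F(f)}\le u .\tag{14}$$
If $H=3$, label the wrong hypotheses 1 and 2. The two corresponding entries of $q-f$ have sum $\pm u$, so their product is at most $u^2/4$. Hence
$$t_1t_2\le b^2u .\tag{15}$$

*The truth is least popular.* By $\log(1+x)\le x$ and (14), the left side of (13) is at most $u+\pi_\circ\sum'\log(1+t_\theta)$. If $\pi_\circ=0$, this proves (13). If $H=3$, then (13) follows from
$$(1+t_1)(1+t_2)=1+t-t_{\theta^\circ}+t_1t_2\le1+t+Cu .$$

*The truth is most popular.* Put $r_\theta=\pi_\theta/\pi_\circ\in(0,1)$ for $\theta\neq\theta^\circ$. By (14), $\sum'r_\theta t_\theta\le t+Cu$. If $\pi_\circ>1/2$, then $\sum'r_\theta<1$, and concavity gives
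$$\sum\nolimits'r_\theta\log(1+t_\theta)\le\log\Big(1+\sum\nolimits'r_\theta t_\theta\Big).$$
If $H=3$, Bernoulli's inequality and (15) give
$$(1+t_1)^{r_1}(1+t_2)^{r_2}\le(1+r_1t_1)(1+r_2t_2)\le1+t+Cu .$$
Either bound implies (13). ∎

We now prove the theorem. Let $\mathcal F_i$ be the history through round $i$. Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and the observations at time $i$, and put $m_i=\max_k\psi_{k,i}(\theta^\circ)$.

The unnormalized vector in (2) is the weighted geometric mean, over $\ell$, of the vectors $f^{\tau_i}$ formed from $f=\psi_{k,i}$ and $q=\psi_{\ell,i}$. Convexity and Lemma 3 give
$$\mathbb E[\varphi(\mu_{k,i})|\mathcal G_i]\le\sum_\ell[\bar A_i]_{\ell k}\,\varphi(\psi_{\ell,i})+Cm_i,$$
where $\bar A_i$ is taken at frequency $\pi_\circ$.

Each likelihood ratio has mean at most one, so $\mathbb E[e^{\varphi(\psi_{k,i+1})}|\mathcal F_i]\le e^{\varphi(\mu_{k,i})}$. Jensen's inequality then gives
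$$\mathbb E[\varphi(\psi_{k,i+1})|\mathcal F_i]\le\varphi(\mu_{k,i}).$$

Take $(w_i)$ from (3) at frequency $\pi_\circ$, and set $Q_i=\sum_kw_{k,i-1}\varphi(\psi_{k,i})\ge0$. The last two displays yield
$$\mathbb E[Q_{i+1}|\mathcal G_i]\le Q_i+Cm_i .$$
By the Robbins–Siegmund theorem [14], a nonnegative adapted process satisfying this inequality converges to a finite limit almost surely on $\{\sum_im_i<\infty\}$. On that event, however, $Q_i\ge-\log m_i\to\infty$. Thus $\sum_im_i=\infty$ almost surely.

Finally, (2) gives
$$\max_k\mu_{k,i}(\theta^\circ)\ge\tfrac12m_i\,\mathbb I\{\tau_i\ne\theta^\circ\}.$$
The right side is bounded, and its conditional means $(1-\pi_\circ)m_i/2$ have an infinite sum because $\pi_\circ<1$. By Lévy's conditional Borel–Cantelli lemma, its own sum is almost surely infinite. ∎

## Appendix C. Proof of Theorem 3

### A. Moment Bound

Fix $k$ and $i$, and write $f=\psi_{k,i}(\theta^\circ)$ and $g=g_{k,i}(\theta^\circ)$. The inequality of arithmetic and geometric means gives $\sum_\theta g_{k,i}(\theta)\le1$. Hence the normalizing constants in (2), summed over the $H-1$ wrong topics, total at most $H-1+f-g$. With $\mathcal F_i$ and $\mathcal G_i$ as in Appendix B,
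$$\begin{aligned}\mathbb E\big[1/\mu_{k,i}(\theta^\circ)\,\big|\,\mathcal G_i\big]&\le\frac{1-Hs}f+s\,\frac{H-1+f-g}f+s\,\frac{1-f+g}g\\&=\frac{1-s}f+\frac sg+s\Big(2-\frac gf-\frac fg\Big)\\&\le\sum_\ell\frac{[\bar A_i]_{\ell k}}{\psi_{\ell,i}(\theta^\circ)} .\end{aligned}$$
The last step uses $g/f+f/g\ge2$ and $1/g\le\sum_\ell a_{\ell k,i}/\psi_{\ell,i}(\theta^\circ)$.

Likelihood ratios have mean at most one, so
$$\mathbb E[1/\psi_{\ell,i}(\theta^\circ)|\mathcal F_{i-1}]\le1/\mu_{\ell,i-1}(\theta^\circ).$$
Induction proves (4), and the same bound for $\psi$. In particular, the vectors $\Psi_i=(\log\psi_{k,i}(\theta^\circ))_k$ are bounded in $L^2$.

### B. Learning Rate

Under Assumption 3, any product of $K-1$ of the matrices $A_i$ has all entries at least $\eta^{K-1}$. Indeed, the set of agents reachable from a given agent grows with each factor until it contains everyone. Since $\bar A_i\ge sA_i$ entrywise, (3) gives $w_{\ell,i}\ge(s\eta)^{K-1}$.

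Fix $\theta\ne\theta^\circ$. Let $\lambda_i$ and $z_i$ be the vectors, indexed by agents, of log-belief ratios and log-likelihood ratios of $\theta$ against $\theta^\circ$. The vector $z_i$ is integrable, with mean $-(d_k(\theta))_k$. As in [1],
$$\lambda_i=\widetilde A_i^\top(\lambda_{i-1}+z_i)+\sigma_i(I-A_i^\top)\Psi_i .\tag{16}$$
Here $\widetilde A_i=A_i$ if $\theta$ trends at time $i$, and $\widetilde A_i=I$ otherwise. The sign is $\sigma_i=\mathbb I\{\tau_i=\theta^\circ\}-\mathbb I\{\tau_i=\theta\}$. Equal popularity gives $\mathbb E[\sigma_i|\mathcal G_i]=0$.

Let $z_i'=z_i\,\mathbb I\{\|z_i\|_\infty\le R\}$. Let $\lambda_i'$ solve (16) with $z'_i$ in place of $z_i$, keeping the same $\Psi_i$ and the same initial value. Then
$$\|\lambda_i-\lambda_i'\|_\infty\le\sum_{j\le i}\|z_j-z_j'\|_\infty .\tag{17}$$

The input to $\lambda'$ at time $j$ is $\widetilde A_j^\top z_j'+\sigma_j(I-A_j^\top)\Psi_j$, which is bounded in $L^2$ uniformly in $j$. By time $i$, its norm $\|\cdot\|$ has been multiplied by at most
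$$(1-\eta^{K-1})^{\lfloor n/(K-1)\rfloor},$$
where $n$ counts the rounds in $(j,i]$ in which $\theta$ trends. This count is binomial and independent of the input, so the $L^2$ norm of the factor decays geometrically in $i-j$. The initial value contracts in the same way. Minkowski's inequality gives $\sup_i\mathbb E\|\lambda_i'\|^2<\infty$, and hence $\|\lambda_i'\|/i\to0$ almost surely.

By (3) and (16), the variables
$$w_i^\top\lambda_i'-w_{i-1}^\top\lambda_{i-1}'-w_{i-1}^\top\mathbb Ez_i'$$
are martingale differences. They are bounded in $L^2$, because two averages of the entries of $\lambda_{i-1}'$ differ by at most $\|\lambda_{i-1}'\|$. The strong law for martingales gives, for every $k$, almost surely
$$\frac1i\Big(\lambda_{k,i}'-\sum_{j=0}^{i-1}w_j^\top\mathbb Ez_1'\Big)\to0 .$$

By (17) and the ordinary strong law, the limit superior of the absolute value of the expression in (5) is at most $2\,\mathbb E\|z_1-z_1'\|_\infty$. Letting $R\to\infty$ through the integers proves (5). Under Assumption 2, the sum in (5) grows at least linearly for every wrong $\theta$, so truth learning follows. ∎
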